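# Storage capacity of the geometry in symmetrically diluted neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many random patterns a symmetric network of $N$ binary neurons can store as exact fixed points when it may choose its geometry. The network keeps on average $c$ bonds per neuron out of a random set of $D$ potential ones, and we take $N\to\infty$ first and then $c\to\infty$. For $\log\log N\ll\log D\ll\log N$ we prove that the capacity at stability $\kappa\ge0$ is asymptotically $c\log D/(2\Psi(\kappa))$, with $\Psi$ explicit. At $\kappa=0$ this is $1.012\,c\log D$, and $\log2-\Psi(0)\approx0.199$ is the Tanaka–Edwards entropy of metastable states of the Sherrington–Kirkpatrick model. The capacity is attained with all bond values frozen at their Hebbian values, and no choice of real symmetric weights exceeds it. The lower bound extends to all larger $D\le N$. When every pair of neurons may be connected, it determines the capacity at $\kappa=0$ to within a factor $1.43$.

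## 1. Introduction

Most of what is known about the capacity of recurrent neural networks concerns the values of the interactions, on a graph that is fixed in advance. With Hopfield's prescription [2] and $c$ random bonds per neuron, the number $p$ of retrievable patterns is proportional to $c$ [3, 4]. Even optimal weights store no more than about $2c$ patterns without errors [5, 6]. Wemmenhove, Skantzos and Coolen [1] proposed the opposite arrangement: the Hebbian values are frozen, and the symmetric connectivity, or geometry, adapts. Their process greatly improves the recall of one condensed pattern, at the expense of the others. On the basis of Gardner-type calculations they expected that, for large $p/c$, no geometry could keep most patterns stable. This leaves open the question behind their model: how much can be gained from the geometry for all patterns at once? The same question arises in the study of structural plasticity, where a neuron selects its synapses from a larger set of potential ones [7, 8].

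Earlier work indicates a logarithmic gain. Pruning weak Hebbian bonds increases the capacity per bond [9, 10], and so does numerical optimization of the connectivity [11]. Replica calculations for perceptrons with annealed dilution find the same effect [12, 13], although the replica symmetric solution is unstable [13]. Rigorously, a planted perceptron using $c$ out of $D$ inputs has a sharp threshold at $c\log_2D$ examples [14, 15]. The analytical results among these concern either a particular pruning rule or neurons that choose their inputs independently. In a symmetric network each bond must serve both of its endpoints, and the problem does not split into perceptrons. We know of no earlier determination of the optimum in this case.

Here we solve the symmetric problem for a sparse random graph of potential bonds with mean degree $D$, where $\log\log N\ll\log D\ll\log N$. We reach extreme dilution by sending $N\to\infty$ before $c\to\infty$, as in section 4 of [1]. The capacity at stability $\kappa$ is then

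$$
p\simeq\frac{c\log D}{2\Psi(\kappa)},\qquad
\Psi(\kappa)=\min_{\lambda\in\mathbb R}\Big\{\tfrac12\lambda^2-\log\Phi(\lambda-\kappa)\Big\},
\tag{1}
$$

with $\Phi$ the standard normal distribution function. Frozen Hebbian values attain (1), and arbitrary real symmetric weights cannot exceed it. To leading order, therefore, there is nothing left to learn in the weights once the geometry is optimal. The lower bound also holds for $D=N$, which is the setting of [1]. There it shows that all patterns can be stable simultaneously with $p/c$ of order $\log N$. For $D=N$ we do not prove a matching upper bound.

The constant has a simple reading. A given configuration is a local minimum of the Sherrington–Kirkpatrick energy with probability $e^{-N\Psi(0)+o(N)}$, where $\Psi(0)\approx0.4939$ [16, 17, 18]; see [19] for positive stability. There are about $e^{\frac12cN\log D}$ geometries, and (1) balances this number against $p$ such probabilities. Each bit spent on the choice of geometry thus stabilizes $\log2/\Psi(0)\approx1.40$ pattern bits. This reading is only heuristic, since the bonds of a successful network are strongly correlated with the patterns. Our upper bound rests instead on an entropy inequality that factorizes over patterns. Our lower bound is a construction in which each neuron receives half of its bonds one at a time and then chooses the other half jointly.

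## 2. Definitions

There are $N$ neurons $\sigma_i\in\{-1,1\}$ and $p$ patterns, whose components $\xi_i^\mu$ are independent uniform signs. We call $\xi_i=(\xi_i^1,\dots,\xi_i^p)$ the *label* of neuron $i$, and we put

$$x_{ij}=(\xi_i^\mu\xi_j^\mu)_{\mu\le p}\in\{-1,1\}^p .$$

The graph $\Gamma$ of *potential bonds* contains each pair of neurons with probability $D/N$, independently of the other pairs and of the patterns. For $D=N$ it is complete.

A *geometry* $\{c_{ij}\}$ is a subgraph of $\Gamma$ with at most $cN/2$ edges. A *network* is a real symmetric matrix $J$ that vanishes outside some geometry; in particular $J_{ii}=0$. It is *Hebbian* if $J_{ij}=c^{-1}c_{ij}\,\xi_i\cdot\xi_j$, as in [1]. Neuron $i$ is *$\kappa$-stable* if

$$
\sum_jJ_{ij}\,\xi_i^\mu\xi_j^\mu>\kappa\Big(\sum_jJ_{ij}^2\Big)^{1/2}\qquad\text{for all }\mu\le p .
\tag{2}
$$

We always take $\kappa\ge0$. If every neuron is $\kappa$-stable, then every pattern is a strict local minimum of $-\sum_{i<j}J_{ij}\sigma_i\sigma_j$.

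The function minimized in (1) is strictly convex. Its minimizer satisfies

$$
\lambda=\Phi'(\lambda-\kappa)/\Phi(\lambda-\kappa)>0,
\tag{3}
$$

and $\Psi$ is positive and continuous. Logarithms are natural, and "w.h.p." means with probability tending to one as $N\to\infty$. Throughout,

$$p=\lfloor\gamma\,c\log D\rfloor .$$

**Theorem 1.** *Let $\kappa\ge0$ and $0<\gamma<1/(2\Psi(\kappa))$. There is $c_0$ such that the following holds for each fixed $c\ge c_0$. If $D\le N$ and $\log D/\log\log N\to\infty$, then w.h.p. there is a Hebbian network in which every neuron is $\kappa$-stable.*

**Theorem 2.** *Let $\kappa\ge0$ and $\gamma>1/(2\Psi(\kappa))$. There are $c_0$ and $\eta>0$ such that the following holds for each fixed $c\ge c_0$. If $D\to\infty$ and $D=N^{o(1)}$, then w.h.p. every network, with arbitrary real symmetric weights, has at least $\eta N$ neurons that are not $\kappa$-stable.*

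For $D=N$ an elementary count complements Theorem 1. Some neuron has at most $c$ bonds. There are $O(N^{c+1})$ choices for this neuron, its neighbours and its threshold function, and each choice satisfies (2) with probability at most $2^{-p}$. So the capacity is at most $(c+1+o(1))\log_2N$. At $\kappa=0$ and for large $c$, it therefore lies between $1.012\,c\log N$ and $1.443\,c\log N$.

Theorem 2 also limits slowly evolving geometries. Start from a random geometry, and propose each pair at rate $1/N$, independently of the patterns. For $1\ll t=N^{o(1)}$, the pairs present initially or proposed by time $t$ form a graph $\Gamma$ with $D\sim t$. Hence no rule that creates only proposed bonds can exceed the capacity $c\log t/(2\Psi(\kappa))$ at time $t$, to leading order, however it accepts, deletes and reweights them.

We write $H$ for entropy and $\mathrm{KL}$ for relative entropy. For a law $Q$ on $\{-1,1\}^n$ let $K(Q)=n\log2-H(Q)$, its relative entropy with respect to the uniform law. The functional $K$ is convex, obeys the chain rule, and is at least the sum of its values on marginals over disjoint sets of coordinates. For a single sign with mean $b$ we denote it by $I(b)$. Then $I(b)\ge b^2/2$, and $I(b)\sim b^2/2$ as $b\to0$. A sum of $n$ independent uniform signs takes an attainable value $bn$ with probability at least $e^{-nI(b)}/(n+1)$.

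## 3. Upper bound on the capacity

### 3.1. The entropy cost of a stable neuron

A neuron $i$ with neighbours $j_1,\dots,j_d$ is described by the $p\times d$ array of signs with columns $x_{ij_1},\dots,x_{ij_d}$. For a law $Q$ on such arrays, with column marginals $Q_a$, define

$$F(Q)=K(Q)-\tfrac12\sum_{a=1}^dK(Q_a)\ \ge0 .$$

The factor $\frac12$ reflects that each bond is shared by two neurons. This is the star–edge, or Bethe, combination familiar from counting problems on sparse random graphs [20, 21]. We show that it is at least about $p\Psi$ for stable neurons, beginning with $p=1$. In this section $\Psi=\Psi(\kappa)$ and $\lambda$ is given by (3).

**Lemma 1.** *Let $w\in\mathbb R^d$ and $t\in\mathbb R$, and let $\rho$ be a law on $\{x\in\{-1,1\}^d:w\cdot x>t\}$.*

*(a) One has $|w|^2F(\rho)\ge t_+^2/4$, where $t_+=\max(t,0)$.*

*(b) For each $\eta>0$ there is $\tau_0=\tau_0(\eta,\kappa)>0$ such that, if $|w|=1$ and $\max_a|w_a|\le\tau_0$, then*

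$$F(\rho)\ge\Psi+\lambda(t-\kappa)-\eta .$$

*Proof.* Let $b$ be the mean vector of $\rho$, let $\rho_b$ be the product law with this mean, and put $m=w\cdot b>t$. Since $K(\rho)=\sum_aI(b_a)+\mathrm{KL}(\rho\|\rho_b)$,

$$
F(\rho)\ge\tfrac14|b|^2+\mathrm{KL}(\rho\|\rho_b).
\tag{4}
$$

Together with $m^2\le|w|^2|b|^2$, this gives (a).

If (b) fails, there is a sequence of counterexamples with $\max_a|w_a|\to0$. Along it $t_+^2/4\le F(\rho)<\Psi+\lambda(t-\kappa)$. Hence $t$, $F(\rho)$ and $|b|$ are bounded, and we may assume that $t$ and $m$ converge. We use the same letters for their limits.

Put $Y=w\cdot(x-b)$. Under $\rho_b$ its variance $\sum_aw_a^2(1-b_a^2)$ tends to one, so it is asymptotically standard normal by Lindeberg's theorem. Under $\rho$ it has mean zero and exceeds $t-m$. The Gibbs variational inequality therefore gives

$$
\mathrm{KL}(\rho\|\rho_b)\ge-\log\mathbb E_{\rho_b}\big[e^{-\lambda Y}\mathbf 1_{Y>t-m}\big]\longrightarrow-\tfrac12\lambda^2-\log\Phi(m-t-\lambda).
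$$

By (4),

$$\liminf F(\rho)\ge\tfrac14m^2-\tfrac12\lambda^2-\log\Phi(m-t-\lambda).$$

The right-hand side is convex in $(m,t)$. At $(2\lambda,\kappa)$ it equals $\Psi$, and by (3) its gradient there is $(0,\lambda)$. So it is at least $\Psi+\lambda(t-\kappa)$, a contradiction. ∎

Large weights cannot simply be ignored. At $\kappa=0$ a single bond between two neurons with identical labels makes both stable, at a cost of only $\frac12\log2<\Psi(0)$ per pattern. Such bonds are too rare in $\Gamma$ to be of use, and the hypothesis of the next lemma expresses this.

**Lemma 2.** *For each $\eta>0$ there are $r_0$ and $\varepsilon>0$, depending only on $\eta$ and $\kappa$, with the following property. Let $w\in\mathbb R^d$ be a unit vector, and let $Q$ be a law on $p\times d$ arrays all of whose rows satisfy $w\cdot x^\mu>\kappa$. Suppose that $K(Q_U)\le\varepsilon p$ for the marginal on every set $U$ of at most $r_0$ columns. Then $F(Q)\ge p(\Psi-2\eta)$.*

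*Proof.* Choose $s_0\in(0,1)$ with $(1-s_0^2)/(16s_0^2)\ge\Psi$. Put $\tau=s_0\tau_0$, $r_0=\lceil\tau^{-2}\rceil$ and $U=\{a:|w_a|>\tau\}$. Then $|U|\le r_0$ and $\sum_{a\in U}|w_a|\le1/\tau$. Let $w'$ be the part of $w$ outside $U$, and let $s=|w'|$.

Let $\rho^\mu$ be the conditional law of the entries of row $\mu$ outside $U$, given the columns in $U$ and the rows before $\mu$. It is supported on

$$\{x:w'\cdot x>t^\mu\},\qquad t^\mu=\kappa-\sum_{a\in U}w_ax_a^\mu .$$

The chain rule gives $K(Q)=K(Q_U)+\sum_\mu\mathbb EK(\rho^\mu)$. For $a\notin U$, the chain rule and convexity give $K(Q_a)\le\sum_\mu\mathbb EK(\rho_a^\mu)$. Also $\sum_{a\in U}K(Q_a)\le K(Q_U)$. From now on let $\mathbb E$ include a uniform average over $\mu$. Then these three facts give

$$
F(Q)/p\ge\mathbb EF(\rho^\mu).
\tag{5}
$$

The law of $(x^\mu_a)_{a\in U}$, averaged over $\mu$, has $K\le K(Q_U)/p\le\varepsilon$. By Pinsker's inequality it is within $\sqrt{\varepsilon/2}$ of uniform in total variation. Under the uniform law, $t^\mu$ has mean $\kappa$, and $(t^\mu_+)^2$ has mean at least $(1-s^2)/2$ by symmetry. As $|t^\mu-\kappa|\le1/\tau$, we can choose $\varepsilon$ so that

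$$
\mathbb Et^\mu\ge\kappa-\eta s_0/\lambda,\qquad \mathbb E(t^\mu_+)^2\ge\tfrac12(1-s^2)-\tfrac14(1-s_0^2).
$$

If $s\ge s_0$, apply Lemma 1(b) to $w'/s$ and $t^\mu/s$. Since $s\le1$, (5) gives

$$F(Q)/p\ge\Psi+\lambda(\mathbb Et^\mu/s-\kappa)-\eta\ge\Psi-2\eta .$$

If $s<s_0$, Lemma 1(a) and (5) give $s_0^2F(Q)/p\ge(1-s_0^2)/16$, so that $F(Q)/p\ge\Psi$. ∎

### 3.2. Calculation of the number of stable geometries

We now prove Theorem 2. Choose $\eta\in(0,\frac13)$ with

$$
(1-3\eta)\,\gamma\,(\Psi-2\eta)>\tfrac12 .
\tag{6}
$$

Take $r_0$ and $\varepsilon$ from Lemma 2, and let $c>r_0/(\gamma\varepsilon)$. Write $L=\log D$, and note that $2^p=N^{o(1)}$.

**Typical labels and potential bonds.** For $s\in\{-1,1\}^p$ let $V_s=\{i:\xi_i=s\}$ be the corresponding sublattice. W.h.p. $|V_s|\le2N2^{-p}$ for all $s$. We claim that w.h.p., for all $r\le r_0$ and all $s,x_1,\dots,x_r$,

$$
\#\{\text{distinct }i,j_1,\dots,j_r:\ i\in V_s,\ ij_a\in\Gamma,\ x_{ij_a}=x_a\ \forall a\}\le2N2^{-p}(D2^{-p})^r .
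\tag{7}
$$

The right-hand side is $N^{1-o(1)}$ and is at least twice the mean of the left-hand side. Disjoint tuples are independent, while two overlapping tuples span a connected graph. So the variance is $O(ND^{2r})=N^{1+o(1)}$. Chebyshev's inequality and a union bound over $N^{o(1)}$ choices prove the claim.

**A stable network has a large cost.** Assume these events, and suppose that some network has fewer than $\eta N$ neurons that are not $\kappa$-stable. Call a neuron *constrained* if it is $\kappa$-stable and its degree $d_i$ is at most $c/\eta$, and *free* otherwise. At least $(1-2\eta)N$ neurons are constrained.

Order the bonds at each neuron in any way. The *rule* of a constrained neuron is the set $\{x\in\{-1,1\}^{d_i}:w\cdot x>\kappa\}$, where $w$ is its normalized weight vector. The number of possible rules does not depend on $N$. Group the constrained neurons into *cells* $\mathcal C$ according to label, degree and rule. Let $Q^{\mathcal C}$ be the empirical law of the arrays of the neurons in $\mathcal C$.

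Cells with fewer than $N2^{-p}/L$ members contain $o(N)$ neurons in total. For any other cell and any set $U$ of at most $r_0$ columns, (7) gives

$$K(Q_U^{\mathcal C})\le r_0L+\log(2L)\le\varepsilon p$$

for large $N$. By Lemma 2,

$$
\sum_{\mathcal C}|\mathcal C|\,F(Q^{\mathcal C})\ge\Lambda:=(1-3\eta)Np(\Psi-2\eta).
\tag{8}
$$

**No geometry has such a cost.** Let a *decorated geometry* consist of a geometry, an ordering of the bonds at each neuron, and an assignment of rules to some of the neurons of degree at most $c/\eta$. The other neurons are free. Let $Z$ be the sum of $1/\prod_id_i!$ over all decorated geometries satisfying (8). The network above satisfies (8) for every ordering, so its existence implies $Z\ge1$. We bound the expectation of $Z$ over $\Gamma$, for fixed labels with $|V_s|\le2N2^{-p}$.

Split each bond $ij$ into two half-edges, both carrying the value $x_{ij}$. Fix the degrees, the rules and the laws $Q^{\mathcal C}$. Fix also, for each $s$, the empirical law $R^s$ of the values on the $f_s$ half-edges at free neurons of $V_s$. There are $e^{O(N)}$ ways to do all this. These data determine the number $n_s$ of half-edges in $V_s$, the number $n_{s,x}$ of those with value $x$, and the law $\pi^s(x)=n_{s,x}/n_s$. Four factors now enter.

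1. The number of ways to assign values to the half-edges is at most
$$\exp\Big(\sum_sn_s\,p\log2-\sum_{\mathcal C}|\mathcal C|K(Q^{\mathcal C})-\sum_sf_sK(R^s)\Big).$$

2. A half-edge of type $(s,x)$ must be joined to one of type $(sx,x)$, with the product taken componentwise. So the number of pairings is at most
$$\prod_{s,x}n_{s,x}^{\,n_{s,x}/2}=\exp\Big(\tfrac12\sum_sn_s\big[\log n_s-p\log2+K(\pi^s)\big]\Big).$$

3. Each resulting simple graph lies in $\Gamma$ with probability $(D/N)^{\sum_sn_s/2}$.

4. By $d!\ge(d/e)^d$ and convexity,
$$\prod_i\frac1{d_i!}\le\prod_i\frac1{\sqrt{d_i!}}\le\prod_s\big(e|V_s|/n_s\big)^{n_s/2}.$$

Convexity of $K$ also gives

$$n_sK(\pi^s)\le\sum_{\mathcal C\subset V_s}|\mathcal C|\sum_aK(Q_a^{\mathcal C})+f_sK(R^s).$$

The logarithm of the product of the four factors is therefore at most

$$
\tfrac12\sum_sn_s\log\frac{e\,2^p|V_s|D}{N}-\sum_{\mathcal C}|\mathcal C|F(Q^{\mathcal C})\le\tfrac12cN\log(2eD)-\Lambda .
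$$

Hence $\mathbb EZ\le\exp(\frac12cNL-\Lambda+O(N))$. This tends to zero by (6), because $L\to\infty$. Theorem 2 follows. ∎

## 4. Construction of an optimal geometry

We turn to Theorem 1. Fix $\kappa'>\kappa$ and $\Psi'$ with

$$\Psi(\kappa')<\Psi'<1/(2\gamma).$$

In this section $\lambda$ is the minimizer in (1) for $\kappa'$. Put $k=\lfloor(c-3)/2\rfloor$ and $d=2k$. Since (2) is invariant under scaling, we take the weight of a bond to be $\xi_i\cdot\xi_j=\sum_\mu x_{ij}^\mu$.

We shall arrange that most neurons have $d$ bonds, and that the rows of their arrays look like independent samples from the law

$$
\rho(x)\propto f\Big(d^{-1/2}\sum_{a=1}^dx_a\Big),\qquad f(y)=e^{\lambda y}\mathbf 1_{y\ge\kappa'},
\tag{9}
$$

on $\{-1,1\}^d$. Let $b>0$ be the mean of one coordinate under $\rho$. All Hebbian weights at such a neuron are close to $bp$, and stability then follows from the constraint in (9).

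### 4.1. Distribution of the cost over the bonds

Let $\rho_{[r]}$ be the marginal of $\rho$ on $r$ coordinates. Put $K_r=K(\rho_{[r]})$ and $\Delta_r=K_r-K_{r-1}$, with $K_0=0$. Since $\rho$ is exchangeable and conditioning reduces entropy,

$$0\le\Delta_1\le\dots\le\Delta_d .$$

Thus the later bonds of a neuron are the more expensive ones. We shall make every bond late for one endpoint and early for the other. This leads to the costs

$$e_a=\Delta_{k+a}+\Delta_{k+1-a}-\Delta_1\ge0,\qquad 1\le a\le k,$$

whose sum is exactly $F(\rho)$. We need to know that no initial group of them is too expensive.

**Lemma 3.** *For all sufficiently large $k$ and all $1\le\ell\le k$,*

$$\sum_{a=1}^\ell e_a\le\frac{\ell\,\Psi'}k,\qquad\sum_{a=2}^\ell e_a\le\frac{(\ell-1)\Psi'}k .$$

*Proof.* Let $B$ be a standard Brownian motion, and define

$$g(t,y)=\frac{\mathbb Ef(y+B_{1-t})}{\mathbb Ef(B_1)},\qquad\mathcal K(t)=\mathbb E\big[(g\log g)(t,B_t)\big].$$

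The function $\mathcal K$ is continuous on $[0,1]$, with $\mathcal K(0)=0$.

The density of $\rho_{[r]}$ with respect to the uniform law is given by the same formula as $g$, with a simple random walk in place of $B$. It is bounded by a constant times $e^{\lambda y}$, where $y=d^{-1/2}\sum_{a\le r}x_a$. The central limit theorem and uniform integrability give $K_r\to\mathcal K(t)$ when $r/d\to t<1$, and also $K_d\to\mathcal K(1)$. By monotonicity in $r$, the convergence holds whenever $r/d\to t\in[0,1]$.

Under the measure tilted by $g(1,B_1)$, the variable $B_1$ is normal with mean $\lambda$ and variance one, conditioned to exceed $\kappa'$. By (3) its mean is $2\lambda$. Hence $b\sqrt d\to2\lambda$, and

$$
k\Delta_1\to\lambda^2,\qquad\mathcal K(1)=2\lambda^2-\tfrac12\lambda^2-\log\Phi(\lambda-\kappa')=\lambda^2+\Psi(\kappa').
\tag{10}
$$

Next we show that $\mathcal K'$ is convex. Put $u=\partial_y\log g$, which is Föllmer's drift [22], and $v=\partial_yu$. For $t<1$,

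$$g(t,y)=\text{const}\cdot e^{\lambda y+\lambda^2(1-t)/2}\,\Phi\Big(\frac{y+\lambda(1-t)-\kappa'}{\sqrt{1-t}}\Big).$$

This is log-concave in $y$, so $v\le0$. Under the tilted measure, $(t,B_t)$ has generator $\mathcal A=\partial_t+u\partial_y+\frac12\partial_y^2$. The equation $\partial_tg+\frac12\partial_y^2g=0$ gives $\mathcal A\log g=\frac12u^2$, $\mathcal Au=0$ and $\mathcal Av=-v^2$. All derivatives of $\log g$ grow at most polynomially in $y$, locally uniformly in $t<1$. With expectations under the tilted measure, Itô's formula therefore yields

$$\mathcal K'=\tfrac12\mathbb Eu^2,\qquad\mathcal K''=\tfrac12\mathbb Ev^2,\qquad\mathcal K'''=\tfrac12\mathbb E\big[(\partial_yv)^2-2v^3\big]\ge0 .$$

The average of a convex function over $[\frac12-s,\frac12+s]$ is nondecreasing in $s$. Hence

$$
\mathcal K'(\tfrac12)\le\frac{\mathcal K(\frac12+s)-\mathcal K(\frac12-s)}{2s}\le\mathcal K(1),\qquad0<s\le\tfrac12 .
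\tag{11}
$$

Suppose that the lemma fails along a sequence with $k\to\infty$ and $\ell/d\to s$. If $s>0$, use

$$\sum_{a\le\ell}e_a=K_{k+\ell}-K_{k-\ell}-\ell\Delta_1 .$$

By (10) and (11), $\limsup\frac k{\ell-1}\sum_{a\le\ell}e_a\le\Psi(\kappa')$. If $s=0$, use $ke_a\le d\Delta_{k+\ell}-k\Delta_1$ for all $a\le\ell$. Since the increments are monotone, comparison with chords just to the right of $\frac12$ gives $\limsup d\Delta_{k+\ell}\le\mathcal K'(\frac12)$. Thus $\limsup\max_{a\le\ell}ke_a\le\Psi(\kappa')$. Both cases contradict $\Psi(\kappa')<\Psi'$. ∎

From now on $c$ is fixed, and so large that Lemma 3 applies and

$$
\gamma c\Psi'<k,\qquad\kappa'\sqrt d-4>\max\Big\{44,\ \kappa\big(1+\tfrac1d\big)\sqrt{d+3}\Big\}.
\tag{12}
$$

Constants may depend on $c$, and $\delta$ denotes a positive constant that may decrease from one use to the next.

### 4.2. Matching of independent groups

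The next lemma joins independent groups of neurons into stars with a prescribed joint law. Its output is again an exactly independent sample, so that it can be iterated. The proof uses a sequential form of the likelihood encoder of source coding [23]. Related information quantities govern recovery in multi-view planted matching [24].

We also use Marton's inequality [25]: if $P_0$ is a product measure on $m$ finite coordinates and $P$ is any law, there is a coupling under which the expected number of differing coordinates is at most $(m\,\mathrm{KL}(P\|P_0)/2)^{1/2}$.

Let $\nu$ be a fixed law on a finite product $\Omega_0\times\dots\times\Omega_h$. For $S\subset\{0,\dots,h\}$ define the multi-information

$$\mathcal I(S)=\sum_{a\in S}H(\nu_a)-H(\nu_S).$$

The *data* consist of $h+1$ groups of $n$ items, with $n$ of order $N$. Item $i$ of group $a$ has a state $z_{a,i}$ with law $\nu_a^{\otimes p}$. Each item of group $0$ is adjacent to each item of the other groups with probability $q=D/N$. All states and adjacencies are independent.

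**Lemma 4.** *Suppose that $D\to\infty$ and*

$$
\gamma c\,\mathcal I(S)<|S|-1\qquad\text{whenever }|S|\ge2 .
\tag{13}
$$

*From the data and auxiliary randomness one can generate $y_1,\dots,y_n$ with law $\nu^{\otimes p}$, and uniform permutations $\pi_1,\dots,\pi_h$ of $\{1,\dots,n\}$, all mutually independent, with the following property. Let $\pi_0$ be the identity. Say that $j$ succeeds if $y_{j,a}=z_{a,\pi_a(j)}$ for all $a\ge0$, and item $j$ of group $0$ is adjacent to item $\pi_a(j)$ of group $a$ for all $a\ge1$. Then the expected number of $j$ that fail is $O(ND^{-\delta})$.*

*Proof.* Put $Q=\nu^{\otimes p}$, and let $W_S$ be the density of $Q_S$ with respect to $\bigotimes_{a\in S}Q_a$. Under $Q$, $\log W_S$ is a sum of $p$ independent bounded terms with mean $\mathcal I(S)$. By (13) and Hoeffding's inequality there is $\epsilon=D^{-\delta}$ such that the event

$$\mathcal T=\{W_S\le(\epsilon nq)^{|S|-1}\text{ for all }S\ne\emptyset\}$$

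has $Q(\mathcal T)\ge1-\epsilon$ for large $N$. Let $\tilde Q=Q(\cdot\,|\,\mathcal T)$. Its marginal densities $\tilde W_S$, with respect to the same product measures, satisfy everywhere

$$
\tilde W_S\le(1-\epsilon)^{-1}(\epsilon nq)^{|S|-1}.
\tag{14}
$$

We write $\tilde W$ for the full density.

Let $P_0$ be the law of the data. Define a planted law $P$ as follows. Draw independent $\tilde y_j\sim\tilde Q$ and independent uniform permutations, and set $z_{a,\pi_a(j)}=\tilde y_{j,a}$. Make each $j$ adjacent to its $h$ partners, and draw the other adjacencies independently with probability $q$. Given $\pi$, the planted data have density $\prod_j\omega_j(\pi_1(j),\dots,\pi_h(j))$ with respect to $P_0$, where

$$\omega_j(i_1,\dots,i_h)=\tilde W(z_{0,j},z_{1,i_1},\dots,z_{h,i_h})\prod_{a=1}^h\frac{\mathbf 1[j\text{ is adjacent to item }i_a\text{ of group }a]}q .$$

We compare $P$ with a second joint law of data and permutations. Draw the data from $P_0$, and choose the partners of $j=1,\dots,n$ in turn. At step $j$, each group has $m=n-j+1$ unused items. Choose among the $m^h$ available tuples with probability $\omega_j/(m^hZ_j)$, where $Z_j$ is the average of $\omega_j$ over these tuples. If $Z_j=0$, choose uniformly. The density of the planted joint law with respect to this one is $\prod_jZ_j$. By data processing and Jensen's inequality,

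$$
\mathrm{KL}(P_{\rm data}\|P_0)\le\sum_j\log\mathbb E_PZ_j .
\tag{15}
$$

Under $P$, an available tuple has the form $(\pi_1(j_1),\dots,\pi_h(j_h))$ with all $j_a\ge j$. Put $j_0=j$. The equalities among $j_0,\dots,j_h$ define a partition $\mathcal P$ of $\{0,\dots,h\}$. Let $r=\sum_{S\in\mathcal P}(|S|-1)$. A given partition accounts for a fraction at most $m^{-r}$ of the tuples. At most $r$ of the required adjacencies are planted, and states in different blocks are independent. For such a tuple, (14) gives

$$
\mathbb E_P\,\omega_j\le q^{-r}\int\tilde W\prod_{S\in\mathcal P}\tilde W_S\;\mathrm d\Big(\bigotimes_aQ_a\Big)\le(1-\epsilon)^{-h-1}(\epsilon n)^r .
$$

Only the partition into singletons has $r=0$. Summing over partitions gives $\mathbb E_PZ_j\le1+O(\epsilon(n/m)^h)$. Now use $\log(1+y)\le2h\,y^{1/(2h)}$ and $\sum_{m\le n}(n/m)^{1/2}\le2n$. The right-hand side of (15) is then $O(n\epsilon^{1/(2h)})$.

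The law $P_0$ is a product over $(h+1)n$ coordinates, if each item of group $0$ is taken together with its adjacencies. By Marton's inequality, the true and planted data can be coupled so that they differ in $O(n\epsilon^{1/(4h)})$ coordinates on average. Each differing coordinate affects the success of only one $j$. Finally, couple each $\tilde y_j$ independently to some $y_j\sim Q$, so that they differ with probability at most $\epsilon$. Sampling $(y,\pi)$ from its conditional law given the true data proves the lemma. ∎

### 4.3. Wiring of the bulk

Call a neuron *robust* if it is $\kappa$-stable and, for every $\mu$, the left-hand side of (2) exceeds $22\max_j|J_{ij}|$. We shall make all neurons robust.

**Modules.** Let $M$ be a large constant, fixed in section 4.4, and put $T=2k(M+1)$. Consider the graph on $\{1,\dots,T\}$ in which $t$ and $t'$ are adjacent when $1\le|t-t'|\le k$. Like every finite graph, it has finite covers of arbitrarily large girth, because free groups are residually finite. Fix such a cover $\mathcal G$ with girth greater than $4T$.

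Each node of $\mathcal G$ has a *level* $t$, and exactly one neighbour at each level adjacent to $t$. All levels contain equally many nodes. To each node we allocate a *module* of $n=\lfloor N/|\mathcal G|\rfloor$ neurons, which leaves $O(1)$ neurons unallocated. Levels $k<t\le T-k$ are called *interior*, and the other $2k$ levels form the *boundary*.

**The law of a star.** Define $\nu$ as follows.

- Draw $(\mathbf h_0,x_1,\dots,x_k)\sim\rho$, where $\mathbf h_0\in\{-1,1\}^k$.
- For $1\le a\le k$, draw $\mathbf h_a\in\{-1,1\}^{k-a}$, conditionally independently and depending only on $x_a$, so that $(\mathbf h_a,x_a)\sim\rho_{[k+1-a]}$.
- Draw an independent uniform sign $s_0$, and put $s_a=s_0x_a$.

Let $\nu$ be the joint law of the pairs $z_a=(s_a,\mathbf h_a)$, $0\le a\le k$. Here $s_a$ represents a pattern component of a neuron, and $\mathbf h_a$ the values on its earlier bonds. Each $s_a$ is uniform and independent of the collection of all $\mathbf h$ and $x$ variables. Thus $\nu_a=\text{uniform}\otimes\rho_{[k-a]}$.

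We check (13). Let $U\subset\{1,\dots,k\}$ have $\ell\ge1$ elements. The joint entropy of $z_0$ and $(z_a)_{a\in U}$ is

$$\log2+H(\rho_{[k+\ell]})+\sum_{a\in U}\big[H(\rho_{[k+1-a]})-H(\rho_{[1]})\big].$$

Since $\Delta_r$ is nondecreasing, it follows that

$$
\mathcal I(\{0\}\cup U)=K_{k+\ell}-K_k+\sum_{a\in U}(\Delta_{k+1-a}-\Delta_1)\le\sum_{a=1}^\ell e_a .
$$

The difference $\mathcal I(\{0\}\cup U)-\mathcal I(U)$ is the mutual information between $z_0$ and $(z_a)_{a\in U}$. It is therefore at least $\mathcal I(\{0,\min U\})$, and

$$
\mathcal I(U)\le K_{k+\ell}-K_{k+1}+\sum_{a\in U,\ a\ne\min U}(\Delta_{k+1-a}-\Delta_1)\le\sum_{a=2}^\ell e_a .
$$

Lemma 3 and (12) now give (13).

**The rounds.** Each neuron carries a state, consisting of a nominal label in $\{-1,1\}^p$ and a *history*, which is an array of signs with $p$ rows. Initially the nominal label is $\xi_i$. A neuron at level $t\le k$ starts with an independent fictitious history of law $\rho_{[k+1-t]}^{\otimes p}$. All other histories start empty.

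In round $t=1,\dots,T-k$ we apply Lemma 4, with $h=k$, once for each node at level $t$. Its module is group $0$, and the module of its neighbour at level $t+a$ is group $a$. The adjacencies are those of $\Gamma$. For each $j$ we then do the following.

- We link neuron $j$ of group $0$ to neuron $\pi_a(j)$ of each group $a$. A link becomes a bond if it lies in $\Gamma$.
- We give neuron $\pi_a(j)$ the new state with label $s_a$ and history $(\mathbf h_a,x_a)$, read off from $y_j$.
- We give neuron $j$ the *final array* $(\mathbf h_0,x_1,\dots,x_k)$, read off from $y_j$. It has law $\rho^{\otimes p}$.

We must check that the data in each application have the law required by Lemma 4. The $y_j$ are independent of each other and of the permutations. So, by induction, the states within a module at level $t+a$ are independent with law $\nu_a^{\otimes p}$ just before round $t$.

For independence between modules, attach to each node its labels and fictitious histories. Once the node has served as group $0$, attach to it also the adjacencies and auxiliary randomness used in that step. The stars of one round have disjoint sets of nodes. Hence, before round $t$, the states of a module depend only on what is attached to nodes within distance $2(t-1)$, measured along edges of $\mathcal G$ treated in earlier rounds. For the $k+1$ nodes of a new star these neighbourhoods are disjoint, since otherwise $\mathcal G$ would have a cycle of length at most $4t$. The adjacencies needed for the new star have not been used before. All the data are therefore independent, as required.

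**Good neurons.** Call a neuron *spoiled* if it belongs to a failed tuple in some round. An unspoiled neuron keeps its true label, and its history changes only by the addition of columns. An interior neuron has exactly $d$ links. If neither it nor any of its $d$ partners is spoiled, then all its links are bonds, and its final array is its true array $(x_{ij})_j$.

Call such a neuron *good* if, in addition, all $d$ column sums lie within $bp/d$ of $bp$. By Hoeffding's inequality, a final array violates this condition with probability $O(D^{-\delta})$. Each neuron has at most $d$ links, so the expected number of interior neurons that are not good is $O(ND^{-\delta})$.

Suppose that a good neuron later receives up to three further bonds, with weights in $[0,bp]$. In units of $bp$, the left-hand side of (2) is then at least $\kappa'\sqrt d-4$. There are at most $d+3$ weights, each at most $1+1/d$. By (12), the neuron is robust.

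### 4.4. Removal of the remaining misaligned spins

Two sets of neurons remain: the boundary, which is a small constant fraction, and the exceptional interior neurons. We treat them in turn. No independence from section 4.3 is needed.

**The boundary.** Choose a rational $b_1\in(0,b/2]$ with $4\gamma cI(b_1)<1$. Let $M$ be large, with $M$ and $b_1M$ even integers, and let $\rho'$ be uniform on $\{x\in\{-1,1\}^M:\sum_ax_a=b_1M\}$. Then

$$K(\rho')\le MI(b_1)+\log(M+1)\le2MI(b_1).$$

Let $\nu'$ be the law of $(s_0,s_0x_1,\dots,s_0x_M)$, where $x\sim\rho'$ and $s_0$ is an independent uniform sign. As before, exchangeability makes the increments of $K$ nondecreasing. So for $U\subset\{1,\dots,M\}$ with $|U|=\ell$,

$$\mathcal I(U)\le\mathcal I(\{0\}\cup U)=K(\rho'_{[\ell]})\le2\ell I(b_1).$$

Thus $\nu'$ satisfies (13).

There are exactly $M$ times as many interior nodes as boundary nodes. Give each boundary node its own $M$ interior nodes. Apply Lemma 4 to these $M+1$ modules, with the law $\nu'$, the boundary module as group $0$, and the true labels as states.

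Call a boundary neuron *good* if it succeeds and all $M$ Hebbian weights to its partners lie within $b_1^2p/2$ of $b_1p$. In that case, add these $M$ bonds. By Lemma 4 and Hoeffding's inequality, the expected number of boundary neurons that are not good is $O(ND^{-\delta})$. Each interior neuron gains at most one bond, with weight in $[0,bp]$. In particular, at most $N$ bonds are added.

At a good boundary neuron, measure weights in units of $b_1p$. Its $M$ new bonds have weights at most $2$, and contribute at least $b_1M/2$ to the left-hand side of (2). Any other bond has weight at most $1/b_1$ in absolute value. We fix $M$ so large that the neuron is robust in the presence of any $d+2$ other bonds.

**The exceptional neurons.** We need a standard sparsity property.

**Lemma 5.** *Let $D'\to\infty$ with $D'\le N$. In a random graph on $N$ vertices with edge probability $D'/N$, w.h.p. every nonempty set of $s\le N/D'^3$ vertices spans fewer than $2s$ edges.*

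*Proof.* The expected number of violating sets of size $s$ is at most

$$\Big(\frac{eN}s\Big)^s\Big(\frac{esD'}{4N}\Big)^{2s}\le(2/D')^s .$$

The sum over $s\ge1$ tends to zero. ∎

Let $S_0$ be the set of neurons that are not good, including the unallocated ones. By Markov's inequality there is $\theta\in(0,\frac18)$ such that w.h.p. $|S_0|\le ND^{-4\theta}$.

Choose $b_2\in(0,b/2]$ with $\gamma cI(b_2)<\theta/2$, and an integer $w^*=b_2p+O(1)$ with the parity of $p$. Thin $\Gamma$ independently to a random graph with edge probability $D^\theta/N$. Let $\Gamma'$ consist of the remaining edges for which $\xi_i\cdot\xi_j=w^*$. For large $N$, its expected degree $\bar d$ satisfies

$$\log N\ll\tfrac12D^{\theta/2}\le\bar d\le D^\theta .$$

This is where we use $\log D\gg\log\log N$.

Given $\xi_i$, the numbers of $\Gamma'$-neighbours $j$ with $x_{ij}^\mu=\pm1$ are binomial, with means $\bar d(1\pm w^*/p)/2$. By Chernoff's bound, w.h.p. every degree in $\Gamma'$ is at most $2\bar d$, and

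$$\sum_{j:\,ij\in\Gamma'}x_{ij}^\mu\ge\tfrac12b_2\bar d\qquad\text{for all }i\text{ and }\mu .$$

Consider a neuron that has all its $\Gamma'$-edges as bonds, and at most $d+M$ other bonds. The left-hand side of (2) is at least $\frac12b_2\bar dw^*-(d+M)p$, while the norm of its weights is at most $p(2\bar d+d+M)^{1/2}$. Such a neuron is robust for large $N$.

Starting from $S_0$, repeatedly add any neuron that has at least three $\Gamma'$-neighbours in the current set. If $S_0\ne\emptyset$ and $2|S_0|$ additions were made, we would have a set of $3|S_0|\le ND^{-3\theta}$ vertices spanning at least $6|S_0|$ edges. Lemma 5 with $D'=D^\theta$ excludes this. So the process stops at a set $S$ with $|S|\le3|S_0|$.

Add as bonds all edges of $\Gamma'$ that meet $S$. There are at most $6ND^{-3\theta}=o(N)$ of them. Every neuron in $S$ is now robust. Every neuron outside $S$ is good and has gained at most two bonds in this step, of weight $w^*\in[0,bp]$, so it is robust too.

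The total number of bonds is at most $dN/2+N+o(N)\le cN/2$. All of them lie in $\Gamma$ and carry their Hebbian values. This proves Theorem 1. ∎

## 5. Stability of the retrieval states

When $\Gamma$ is sparse, the stored patterns also attract all nearby states, whatever the positions of the errors. We consider the parallel dynamics $\sigma_i\to\operatorname{sgn}\sum_jJ_{ij}\sigma_j$, with ties broken arbitrarily.

**Proposition 1.** *W.h.p. the network constructed in section 4 has the following property. Every state that differs from a pattern in at most $N/(2D^3)$ neurons reaches that pattern within $\lceil\log_2N\rceil$ steps.*

*Proof.* Let $E$ be the set of wrong neurons, with $0<|E|\le N/(2D^3)$, and put $r=\lceil|E|/2\rceil$. By robustness, a neuron can be wrong after one step only if it has at least twelve neighbours in $E$. Suppose there were $r$ such neurons. Together with $E$ they would form a set of at most $\min(3r,2|E|)$ vertices that spans at least $6r$ edges of $\Gamma$. This contradicts Lemma 5 with $D'=D$. So each step more than halves the number of errors. ∎

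In the range $\log\log N\ll\log D\ll\log N$, where (1) is sharp, the radius $N/(2D^3)$ is $N^{1-o(1)}$. Correcting this many errors therefore costs no capacity at leading order.

## 6. Conclusion

We have found the capacity of symmetric networks that learn by choosing their geometry among random potential bonds, for $\log\log N\ll\log D\ll\log N$ and in the limit $N\to\infty$ followed by $c\to\infty$. Each neuron has $\frac12c\log D$ units of wiring entropy at its disposal, and each pattern uses up $\Psi(\kappa)$ of them. At $\kappa=0$ the resulting coefficient $1.012$ lies strictly between $1/(2\log2)$, which would be one pattern bit per wiring bit, and the perceptron value $1/\log2$. The frozen Hebbian bonds of [1] suffice to reach it. The loss of the non-condensed patterns found in [1] is thus a property of the particular process studied there, rather than a limit on what geometry can store.

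Three questions remain. The first is whether (1) is also an upper bound for $D=N$. Our count needs the $2^p$ sublattices to be well populated, which fails when $D$ is a sizeable power of $N$. The second is whether the same law holds when $c$ grows as a power of $N$. The third is dynamical. Theorem 1 is an existence statement, and we do not know how close to (1) a local process can come when it changes one bond at a time.

## References

[1] Wemmenhove B, Skantzos N S and Coolen A C C 2004 Slowly evolving geometry in recurrent neural networks I: the extreme dilution regime, arXiv:cond-mat/0403615

[2] Hopfield J J 1982 *Proc. Natl Acad. Sci. USA* **79** 2554

[3] Derrida B, Gardner E and Zippelius A 1987 *Europhys. Lett.* **4** 167

[4] Watkin T L H and Sherrington D 1991 *Europhys. Lett.* **14** 791

[5] Cover T M 1965 *IEEE Trans. Electron. Comput.* **14** 326

[6] Gardner E 1988 *J. Phys. A* **21** 257

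[7] Stepanyants A, Hof P R and Chklovskii D B 2002 *Neuron* **34** 275

[8] Knoblauch A, Palm G and Sommer F T 2010 *Neural Comput.* **22** 289

[9] Chechik G, Meilijson I and Ruppin E 1998 *Neural Comput.* **10** 1759

[10] Mimura K, Kimoto T and Okada M 2003 *Phys. Rev. E* **68** 031910

[11] Emina F and Kropff E 2022 *Front. Syst. Neurosci.* **16** 983147

[12] Bouten M, Engel A, Komoda A and Serneels R 1990 *J. Phys. A* **23** 4643

[13] Xu Y, Ohzeki M and Kabashima Y 2025 Storage capacity of perceptron with variable selection, arXiv:2512.01861

[14] Luneau C, Barbier J and Macris N 2020 Information theoretic limits of learning a sparse rule, *Advances in Neural Information Processing Systems* **33**

[15] Niles-Weed J and Zadik I 2021 It was "all" for "nothing": sharp phase transitions for noiseless discrete channels, arXiv:2102.12422

[16] Tanaka F and Edwards S F 1980 *J. Phys. F* **10** 2769

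[17] Bray A J and Moore M A 1980 *J. Phys. C* **13** L469

[18] Addario-Berry L, Devroye L, Lugosi G and Oliveira R I 2017 Local optima of the Sherrington–Kirkpatrick Hamiltonian, arXiv:1712.07775

[19] Dandi Y, Gamarnik D and Zdeborová L 2023 Maximally-stable local optima in random graphs and spin glasses: phase transitions and universality, arXiv:2305.03591

[20] Bordenave C and Caputo P 2015 *Probab. Theory Relat. Fields* **163** 149

[21] Backhausz Á and Szegedy B 2018 *Random Struct. Algorithms* **53** 389

[22] Föllmer H 1985 An entropy approach to the time reversal of diffusion processes, *Lecture Notes in Control and Information Sciences* **69** 156

[23] Song E C, Cuff P and Poor H V 2016 *IEEE Trans. Inf. Theory* **62** 1836

[24] Wang R and Hu J 2026 Shared information governs multi-view planted matching, arXiv:2611.32892

[25] Marton K 1986 *IEEE Trans. Inf. Theory* **32** 445
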